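# The price of a fold: minimax rates for unsupervised learning of non-invertible observation functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the number of folds of an observation function affects the amount of unlabeled data needed to learn it. The state is a known scalar diffusion, and the data are $M$ independent observed trajectories at finitely many fixed times. For functions with $k$ folds and Hölder smoothness $s$ that vary on a bounded window, the minimax $L^p$ error is of order $M^{-\min\{1/2,\,(s+1/p)/\kappa\}}$, where $\kappa=2k+2$ for even $k$ and $\kappa=2k+1$ for odd $k$. The bounds match up to constants, except for a logarithmic gap where the two exponents coincide. The lower bound holds for every smooth non-degenerate state model. The upper bound uses only the time marginals, under a condition that holds for generic Ornstein–Uhlenbeck and double-well experiments. In particular, the parametric rate is attainable when the smoothness exceeds roughly the number of folds, while no polynomial rate is attainable over a full Hölder ball.

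## 1 Introduction

We study a hidden scalar diffusion that is seen through an unknown function:

$$\text{State model:}\qquad dX_t=a(X_t)\,dt+b(X_t)\,dB_t, \tag{1.1}$$

$$\text{Observation model:}\qquad Y_t=f_*(X_t). \tag{1.2}$$

The coefficients and the law of $X_0$ are known. The data are $M$ independent copies of $(Y_{t_1},\dots,Y_{t_L})$, and no value of the state is recorded.

An, Kevrekidis, Lu and Maggioni [1] estimate $f_*$ in this setting by matching generalized moments, and they single out non-invertibility as the main difficulty. They compare their numerical errors with the regression rate $M^{-s/(2s+1)}$, which depends only on smoothness, and leave the rate of their estimator open. Our goal is to quantify the effect of non-invertibility itself: *what does each additional fold of $f_*$ cost?*

Suppose that $f_*$ has at most $k$ folds, that is, $k+1$ monotone pieces, and is constant on each side of a bounded window. Let it have smoothness $s\ge1$, or $s=0$ if it is only bounded. We show that the minimax error in $L^p$ is of order

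$$M^{-\min\{1/2,\ \sigma/\kappa\}},\qquad \sigma=s+\frac1p,\qquad \kappa=\begin{cases}2k+2,&k\text{ even},\\ 2k+1,&k\text{ odd}.\end{cases} \tag{1.3}$$

Theorem 4.1 gives the precise statement. It has several consequences.

- In $L^2$, the rate is $M^{-1/2}$ when $s>k$ for odd $k$, and when $s>k+\frac12$ for even $k$. Below these thresholds it is slower.
- Smoothness alone guarantees no polynomial rate, for any estimator.
- When the marginals satisfy our non-degeneracy condition, temporal correlations cannot improve the exponent.
- The cost of a fold depends on parity: $\kappa$ takes the values $2,3,6,7,10,11,\dots$

The rates we know of for regression without labels rely on monotonicity. They include the results of Rigollet and Weed [13] and of Balabdaoui, Doss and Durot [2] for noisy data. Durot and Mukherjee [6] obtain the $L^1$ rate $M^{-1/2}$ in the noiseless unlinked case, which corresponds to $k=s=0$ and $p=1$ in (1.3). For hidden processes, Dumont and Le Corff [5] prove identifiability and consistency when $f_*$ is a diffeomorphism onto its image, and leave the rate open. Botvinick-Greenhouse and Yang [3] recover diffeomorphisms from finitely many pushforward measures. We are not aware of earlier minimax rates for a non-invertible observation function.

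Our upper bound treats each level set of $f_*$ as the unknown in a Markov moment problem [9]. The link between that problem, power sums and Newton's identities is classical, see [7], and Putinar [12] proves Hölder stability for it. We need a pointwise inequality that stays uniform as endpoints collide and that can be combined with the smoothness of $f_*$. Our lower bound matches moments on a shrinking interval, as in the theory of finite mixtures [8, 17], but it does so at all levels at once. The use of divided differences to handle colliding points is also familiar from [17].

Section 2 defines the function classes and the estimator. Section 3 proves a stability inequality, and Section 4 derives the minimax rates. Section 5 verifies the non-degeneracy condition in examples and lists the limitations. Section 6 concludes, and Appendix A proves an estimate on transition densities.

## 2 Regression based on level-set moments

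The following assumption is in force throughout.

**Assumption 2.1.** The coefficients $a,b$ are $C^\infty$, $b>0$, and the solution of (1.1) does not explode. The law of $X_0$ is arbitrary. The times $0=t_0<t_1<\dots<t_L$ are fixed.

Then $X_{t_l}$ has a smooth positive density $\rho_l$ for $l\ge1$. We write $U_l$ for its distribution function, $U=(U_1,\dots,U_L)$, and $\bar\rho=\frac1L\sum_l\rho_l$. Errors are measured in $L^p(\bar\rho)$, $1\le p\le\infty$.

### 2.1 Hypothesis spaces

We take the window to be $I=[0,1]$. Any compact interval reduces to this one by an affine change of the state variable. Fix $R>0$ and an integer $k\ge0$, and set

$$n=k+1.$$

A set is an *$n$-step set* if its indicator agrees almost everywhere with a step function that has at most $n$ jumps, all in $I$. We identify the indicator with that step function.

- The class $\mathcal F_{k,0}$ consists of the measurable $f$ with $|f|\le R$ such that every set $\{f>y\}$ is an $n$-step set.
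- For $s\ge1$, the class $\mathcal F_{k,s}$ consists of the $f$ with $\|f\|_{C^s(\mathbb R)}\le R$ that are constant on each side of $I$ and monotone on each of the $n$ closed intervals cut out by some points $w_1\le\dots\le w_k$ of $I$. We call these points folds of $f$.

Here $\|f\|_{C^s}$ is the largest of the sup norms of $f,\dots,f^{(r)}$ and the $(s-r)$-Hölder seminorm of $f^{(r)}$, where $r=\lceil s\rceil-1$. The indicator of $\{f>y\}$ changes at most once on each monotone piece, so $\mathcal F_{k,s}\subset\mathcal F_{k,0}$. We always take $s\in\{0\}\cup[1,\infty)$.

### 2.2 Loss functional and estimator

Our generalized moments are the exceedance probabilities and their empirical versions,

$$q_l^f(y)=\mathbb P\big(f(X_{t_l})>y\big),\qquad \widehat q_l(y)=\frac1M\sum_{m=1}^M\mathbf 1\{Y^{(m)}_{t_l}>y\}.$$

Probabilities near $0$ or $1$ are estimated more accurately than the others, and this matters when $k$ is odd. For $h\in(0,1]$ and $\gamma\in[0,1)$ we therefore compare probabilities through

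$$\Psi(q)=(h+q)^{1-\gamma}-(h+1-q)^{1-\gamma}.$$

The loss functional and the estimator are

$$\mathcal E^M(f)=\max_l\sup_y\big|\Psi(q_l^f(y))-\Psi(\widehat q_l(y))\big|,\qquad \widehat f\in\operatorname*{arg\,min}_{f\in\mathcal F_{k,s}}\mathcal E^M(f). \tag{2.1}$$

The class $\mathcal F_{k,s}$ is compact in $L^1(\bar\rho)$, since it is closed, uniformly bounded, and of uniformly bounded essential variation. The loss is jointly lower semicontinuous in $f$ and the data, since the supremum may be restricted to continuity points. Hence a Borel minimizer exists [4].

Let $D(f,g)$ denote the expression $\mathcal E^M(f)$ with $q^g_l$ in place of $\widehat q_l$. With $v(q)=\min\{q,1-q\}$, we have

$$\frac{(1-\gamma)|q-q'|}{(h+v(q)+|q-q'|)^\gamma}\le|\Psi(q)-\Psi(q')|\le\frac{2|q-q'|}{(h+v(q))^\gamma}. \tag{2.2}$$

The first inequality follows from $\Psi'\ge(1-\gamma)(h+v)^{-\gamma}$. The second follows from $|x^{1-\gamma}-z^{1-\gamma}|\le|x-z|\,x^{-\gamma}$ for $x,z>0$.

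Constants $c,C>0$ may depend on the state model, the times and $k,s,p,R,\gamma$. They never depend on $M$, on $h$, or on the members of $\mathcal F_{k,s}$ being compared.

## 3 Identifiability and stability

The marginals can identify $f_*$ only if they vary enough in time. We express this through the divided differences $U[x_1,\dots,x_j]\in\mathbb R^L$. These are smooth functions of the nodes, also where nodes coincide.

**Definition 3.1.** The observation times *resolve $k$ folds* if, for all $x_1,\dots,x_{2n}\in I$, the vectors

$$\mathbf 1=(1,\dots,1),\quad U[x_1],\quad U[x_1,x_2],\quad\dots,\quad U[x_1,\dots,x_{2n}]$$

are linearly independent.

This condition involves only the known state model. Section 5.1 verifies it in examples.

**Theorem 3.2 (Stability).** *Suppose that the times resolve $k$ folds. Let $\gamma=0$ if $k$ is even, and let $\gamma\in[0,1)$ if $k$ is odd. For $f,g\in\mathcal F_{k,s}$, put*

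$$\nu=n-\gamma,\qquad \eta=\max\{h,\ D(f,g)^{1/\nu}\}.$$

*If $\sigma\neq\nu$, then*

$$\|f-g\|_{L^p(\bar\rho)}\le C\eta^{\min\{\nu,\sigma\}}.$$

*If $\sigma=\nu$, the same bound holds with the additional factor $(\log(e/h))^{1/p}$.*

The proof rests on a lemma about a single level. For an $n$-step set $A$ and $x\in I$, let $d_1\le\dots\le d_n\le1$ be the distances from $x$ to the jumps of $A$, completed by ones if there are fewer than $n$ jumps. When $x$ is not a jump, define

$$\Pi_A(t)=d_1\cdots d_i\,d_{i+1}^{\,t-i}\qquad\text{for } i\le t\le i+1,\quad i=0,\dots,n-1.$$

The function $\log\Pi_A$ vanishes at $0$ and has slope $\log d_j$ on $[j-1,j]$. It is therefore convex on $[0,n]$.

**Lemma 3.3.** *Suppose that the times resolve $k$ folds. There are $\epsilon_0,C>0$ with the following property. Let $A,A'$ be $n$-step sets with*

$$\epsilon:=\max_l\big|\mathbb P(X_{t_l}\in A)-\mathbb P(X_{t_l}\in A')\big|\le\epsilon_0.$$

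*Then $\mathbf 1_A=\mathbf 1_{A'}$ outside $I$. Moreover, if $x\in I$ is a jump of neither set and $\mathbf 1_A(x)\ne\mathbf 1_{A'}(x)$, then*

$$\Pi_A(n)\,\Pi_{A'}(n)\le C\epsilon^2. \tag{3.1}$$

**Proof.** Let $\phi=\mathbf 1_A-\mathbf 1_{A'}$. Choose distinct $x_1,\dots,x_{2n}\in I$ that include all its jumps, and put $N_j(z)=\prod_{i\le j}(z-x_i)$. Integration by parts and Newton's interpolation formula give

$$\Big(\int\phi\rho_l\Big)_{l\le L}=\phi(+\infty)\mathbf 1-\int U\,d\phi=\phi(+\infty)\mathbf 1-\sum_{j=1}^{2n}\Big(\int N_{j-1}\,d\phi\Big)U[x_1,\dots,x_j].$$

The smallest singular value of the family in Definition 3.1 is continuous and positive on the compact set $I^{2n}$. Hence all coefficients on the right are $O(\epsilon)$. Each monomial of degree at most $n\le2n-1$ is a combination of $N_0,\dots,N_n$ with bounded coefficients. Therefore

$$|\phi(+\infty)|+\max_{0\le j\le n}\Big|\int z^j\,d\phi(z)\Big|\le C\epsilon. \tag{3.2}$$

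The numbers $\phi(+\infty)$ and $\int d\phi$ are integers, so they vanish if $\epsilon_0$ is small. This proves the first claim.

Let $P$ be the monic polynomial whose roots are the upward jumps of $\mathbf 1_A$ and the downward jumps of $\mathbf 1_{A'}$, counted with multiplicity. Let $Q$ be the monic polynomial whose roots are the remaining jumps of the two indicators. Since $\int d\phi=0$, the two polynomials have the same degree, which is at most $n$.

By (3.2), the first $n$ power sums of their roots differ by $O(\epsilon)$. Newton's identities express the coefficients as fixed polynomials in these bounded power sums. Thus $\sup_I|P-Q|\le C\epsilon$.

The two indicators agree at $+\infty$ and differ at $x$. Together they therefore have an odd number of jumps to the right of $x$, so $P(x)Q(x)<0$. It follows that

$$\Pi_A(n)\,\Pi_{A'}(n)=|P(x)Q(x)|\le\tfrac14|P(x)-Q(x)|^2\le C\epsilon^2.\qquad\blacksquare$$

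**Proof of Theorem 3.2.** Since $|f-g|\le2R$, we may assume that $\eta$ is smaller than any fixed constant. Note that $\nu\ge1$.

*Step 1: one level.* Fix $y$, and let $A=\{f>y\}$ and $A'=\{g>y\}$. Write $\delta=|q_l^f(y)-q_l^g(y)|$ and $v=v(q_l^f(y))$. By (2.2),

$$\delta\le C\eta^\nu(\eta+v+\delta)^\gamma.$$

If $\delta>\eta+v$, this gives $\delta^{1-\gamma}\le C\eta^\nu\le C\eta^{1-\gamma}$, so $\delta\le C\eta$. In all cases, therefore,

$$\delta\le C\eta^\nu(\eta+v)^\gamma. \tag{3.3}$$

In particular, Lemma 3.3 applies at every level, and $f=g$ almost everywhere outside $I$.

Let $x$ be as in (3.1). If $\gamma>0$, then $n$ is even, and we claim that $v\le Cd_n^A$. This is trivial when $A$ has fewer than $n$ jumps, because then $d_n^A=1$. When $A$ has exactly $n$ jumps, either $A$ or its complement lies between the extreme jumps, hence in $I\cap[x-d_n^A,x+d_n^A]$. The claim follows because $\rho_l$ is bounded on $I$.

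Thus (3.3) gives $\epsilon\le C\eta^\nu(\eta+d_n^A)^\gamma$, and by symmetry the same holds for $A'$. We multiply these two bounds and use (3.1). At least one of the two sets then satisfies

$$\Pi(n)\le C\eta^\nu(\eta+d_n)^\gamma.$$

For that set,

$$\Pi(\nu)\le C\eta^\nu. \tag{3.4}$$

Indeed, if $d_n>\eta$ we divide by $d_n^\gamma$, and if $d_n\le\eta$ the bound is immediate.

*Step 2: the case $s=0$.* By (3.4), $d_1\le C\eta<1$. So every point at which the indicators differ lies within $C\eta$ of one of at most $2n$ jumps, and $|A\triangle A'|\le C\eta$. Integrating over $y\in[-R,R]$ gives $\|f-g\|_{L^1(I)}\le C\eta$. Since $|f-g|\le2R$, we obtain $\|f-g\|_{L^p(\bar\rho)}\le C\eta^{1/p}$.

*Step 3: the case $s\ge1$.* Let $x\in I$ satisfy $f(x)\ne g(x)$, and take $y=\frac12(f(x)+g(x))$. By continuity, Step 1 applies at $x$. We may assume that (3.4) holds for $A$, since $f$ and $g$ play symmetric roles.

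Put $s'=\min\{s,\nu\}$ and $r=\lceil s'\rceil-1$. The jumps $z_1,z_2,\dots$ of $A$, ordered by distance from $x$, are zeros of $F=f-y$, and $\|F\|_{C^{s'}}\le C$. We claim that

$$|F(x)|\le C\,\Pi_A(s'). \tag{3.5}$$

If there are $i\le r$ jumps, this follows from $F(x)=F[x,z_1,\dots,z_i]\prod_{j\le i}(x-z_j)$. If there are more, we use the same identity with $i=r$, together with $F[z_{r+1},z_1,\dots,z_r]=0$. The Hermite–Genocchi integral formula for divided differences gives

$$\big|F[x,z_1,\dots,z_r]-F[z_{r+1},z_1,\dots,z_r]\big|\le C|x-z_{r+1}|^{s'-r},$$

which proves (3.5).

If $s\ge\nu$, then (3.4) and (3.5) give $|f(x)-g(x)|\le C\eta^\nu$, and we are done.

Suppose that $s<\nu$, so that $n\ge2$. Let $d(x)$ be the distance from $x$ to the set of folds of $f$ and $g$. Any two jumps of $A$ enclose a fold of $f$, so $d_j\ge d(x)$ for all $j\ge2$. The convexity of $\log\Pi_A$ and this bound on its slopes give, respectively,

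$$\Pi_A(s)\le\Pi_A(\nu)^{s/\nu},\qquad \Pi_A(s)\le\Pi_A(\nu)\,d(x)^{s-\nu}.$$

Combining these with (3.4) and (3.5), we obtain

$$|f(x)-g(x)|\le C\eta^\nu\big(\eta+d(x)\big)^{s-\nu}. \tag{3.6}$$

This settles $p=\infty$. For $p<\infty$, there are at most $2k$ folds, so

$$\|f-g\|^p_{L^p(\bar\rho)}\le C\eta^{\nu p}\int_0^1(\eta+z)^{p(\sigma-\nu)-1}\,dz.$$

The integral is $O(1)$ if $\sigma>\nu$, is $O(\eta^{p(\sigma-\nu)})$ if $\sigma<\nu$, and is $O(\log(e/h))$ if $\sigma=\nu$. $\blacksquare$

**Remark 3.4 (Identifiability).** If $f$ and $g$ produce the same $L$ marginals, then $D(f,g)=0$ for every $h$. Taking $p=1$ and letting $h\to0$ shows that $f=g$ almost everywhere.

**Remark 3.5 (Where the error lies).** By (3.6), the inverse problem is Lipschitz stable at any fixed distance from the folds when $s\ge1$. The loss of accuracy comes from their neighborhoods.

## 4 Minimax rates

Define the minimax risk by

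$$\mathcal R_M=\inf_{\widetilde f}\ \sup_{f_*\in\mathcal F_{k,s}}\Big(\mathbb E\|\widetilde f-f_*\|^2_{L^p(\bar\rho)}\Big)^{1/2},$$

where the infimum is over all estimators based on the $M$ trajectories.

**Theorem 4.1.** *Let $k\ge0$, $s\in\{0\}\cup[1,\infty)$, $1\le p\le\infty$ and $M\ge2$. Let $\sigma$ and $\kappa$ be as in (1.3).*

*(a) For every state model satisfying Assumption 2.1,*

$$\mathcal R_M\ge c\,M^{-\min\{1/2,\ \sigma/\kappa\}}.$$

*(b) If the times resolve $k$ folds and $\sigma\ne\kappa/2$, then*

$$\mathcal R_M\le C\,M^{-\min\{1/2,\ \sigma/\kappa\}}.$$

*If the times resolve $k$ folds and $\sigma=\kappa/2$, then $\mathcal R_M\le CM^{-1/2}(\log M)^{3/2}$. Both upper bounds are attained by the estimator (2.1), with suitable $h$ and $\gamma$.*

### 4.1 The upper bound

**Proof of Theorem 4.1(b).** Take $h=M^{-1/\kappa}$. If $k$ is even, take $\gamma=0$. If $k$ is odd, take $\gamma\in(0,1)$ strictly between $\frac12$ and $n-\sigma$, with $\gamma=\frac12$ when these two numbers coincide.

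Let $T=\mathcal E^M(f_*)$. By minimality and the triangle inequality, $D(\widehat f,f_*)\le2T$.

To bound $T$, let $G_M$ be the empirical distribution function of $M$ independent uniform variables. For each $l$, the process $1-\widehat q_l(\cdot)$ has the law of $G_M(1-q_l^{f_*}(\cdot))$. Doob's inequality for the martingale $(G_M(u)-u)/(1-u)$, together with symmetry about $\frac12$, gives

$$\mathbb E\sup_{v(u)\le z}|G_M(u)-u|^2\le16z/M.$$

We apply the upper bound in (2.2) on each of the sets $\{2^jh\le h+v(u)<2^{j+1}h\}$. This yields

$$\mathbb E T^2\le\frac CM\sum_{j\ge0,\ 2^jh\le2}(2^jh)^{1-2\gamma}\le\frac CM\begin{cases}1,&\gamma<\frac12,\\ \log M,&\gamma=\frac12,\\ h^{1-2\gamma},&\gamma>\frac12.\end{cases}$$

Now apply Theorem 3.2 to $\widehat f$ and $f_*$, using $\eta^{2\nu}\le h^{2\nu}+4T^2$.

If $k$ is even, then $\nu=\kappa/2$ and $\mathbb E\eta^{2\nu}\le C/M$. Jensen's inequality gives the result.

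If $k$ is odd, then $\kappa=2n-1$ and $h^{2\nu}=h^{1-2\gamma}/M$. There are three cases.

- If $\sigma>\kappa/2$, then $\gamma<\frac12$ and $\nu<\sigma$. The mean squared error is at most $C\,\mathbb E\eta^{2\nu}\le C/M$.
- If $\sigma<\kappa/2$, then $\gamma>\frac12$ and $\nu>\sigma$. Here $\mathbb E\eta^{2\nu}\le Ch^{2\nu}$, so the mean squared error is at most $C\,\mathbb E\eta^{2\sigma}\le Ch^{2\sigma}$.
- If $\sigma=\kappa/2$, then $\gamma=\frac12$ and $\nu=\sigma$. The mean squared error is at most $C(\log M)^{1+2/p}/M$. $\blacksquare$

### 4.2 The lower bound

We need two lemmas. The first will reduce the comparison of trajectories to a comparison at a single time. For an interval $J$ and a function $r$ that is smooth and positive on $J$, put

$$\Gamma(r)=\frac{\|r\|^2_{C^n(J)}}{\inf_J r}.$$

**Lemma 4.2.** *There is a compact interval $J\subset I$ of positive length, centered at $\frac12$, with the following property. For $1\le l\le L$, the conditional density $r_l$ of $X_{t_l}$ given $Z_l=(X_{t_j})_{0\le j\le L,\,j\ne l}$ satisfies $\mathbb E\,\Gamma(r_l)<\infty$.*

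The proof is in Appendix A.

The second lemma constructs two functions whose level sets have the same low-order moments. Let $W=[0,n+1]$. A *profile* is a continuous function $\psi:\mathbb R\to[0,1]$ that starts at $0$ and moves alternately up to $1$ and down to $0$ along $n$ disjoint closed intervals in the interior of $W$. It maps each of these intervals onto $[0,1]$ by a smooth diffeomorphism, and it is locally constant elsewhere. We write $\psi_\#$ for the pushforward by $\psi$.

**Lemma 4.3.** *There are profiles $\psi\ne\widetilde\psi$ and $\beta>0$ such that*

$$(\widetilde\psi_\#-\psi_\#)\big(\xi^j\mathbf 1_W\,d\xi\big)=\begin{cases}0,&0\le j\le n-2,\\ \beta(\delta_1-\delta_0),&j=n-1.\end{cases}$$

**Proof.** A profile is determined by its crossing points $\xi_1(y)<\dots<\xi_n(y)$, $0\le y\le1$. Let $\psi$ correspond to

$$\xi_i(y)=i+\tfrac12(-1)^{i+1}\big(y-\tfrac12\big).$$

Define $\Theta:\mathbb R^n\to\mathbb R^n$ by $\Theta_j(\xi)=\frac1j\sum_i(-1)^i\xi_i^j$. Its Jacobian is a Vandermonde matrix up to signs, so it is invertible wherever the coordinates are distinct.

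Let $\widetilde\xi(y)$ be the image of $\xi(y)$ under the time-$\beta$ flow of the vector field $(D\Theta)^{-1}(0,\dots,0,1)^\top$. For small $\beta>0$, the smooth curve $\widetilde\xi$ is $C^1$-close to $\xi$, so it defines a profile $\widetilde\psi$. For every $y\in[0,1)$ and $0\le j\le n-1$,

$$\int_W\big(\mathbf 1_{\{\widetilde\psi>y\}}-\mathbf 1_{\{\psi>y\}}\big)\xi^j\,d\xi=\Theta_{j+1}(\widetilde\xi(y))-\Theta_{j+1}(\xi(y))=\beta\,\mathbf 1_{\{j=n-1\}}.$$

The signed measure in the statement lives on $[0,1]$, has total mass zero, and assigns this value to each interval $(y,1]$. These properties determine it. $\blacksquare$

**Proof of Theorem 4.1(a).** Let $P_f$ be the law of $(f(X_{t_l}))_{1\le l\le L}$, and let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

*Step 1: reduction to one time.* Suppose that $f,g\in\mathcal F_{k,s}$ satisfy

$$H^2(f_\#r,\ g_\#r)\le\omega\,\Gamma(r) \tag{4.1}$$

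for every probability density $r$ that is smooth and positive on $J$.

We pass from $P_f$ to $P_g$ by replacing $f$ with $g$ in one coordinate at a time. The two laws at step $l$ are the images, under one common map, of the laws of $(Z_l,f(X_{t_l}))$ and $(Z_l,g(X_{t_l}))$. Their squared Hellinger distance is thus at most $\mathbb E H^2(f_\#r_l,g_\#r_l)$. Lemma 4.2 and the triangle inequality give $H^2(P_f,P_g)\le C\omega$.

If $\omega\le c/M$ with $c$ small, the laws of the two samples are within $\frac12$ in total variation. Le Cam's two-point bound [16, Chapter 2] then gives

$$\mathcal R_M\ge\tfrac14\|f-g\|_{L^p(\bar\rho)}. \tag{4.2}$$

*Step 2: clustered folds.* Fix a smooth, strictly increasing bijection $S$ of $[0,1]$ whose derivatives all vanish at $0$ and $1$. Then $S\circ\psi$ and $S\circ\widetilde\psi$ are $C^\infty$. Let $\theta>0$ be so small that $\frac12+\theta W$ lies in the middle third of $J$, and set

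$$f(x)=c_0\theta^s\,S\Big(\psi\Big(\frac{x-1/2}{\theta}\Big)\Big),\qquad g(x)=c_0\theta^s\,S\Big(\widetilde\psi\Big(\frac{x-1/2}{\theta}\Big)\Big).$$

For a small $c_0>0$ independent of $\theta$, both functions belong to $\mathcal F_{k,s}$. Moreover, $\|f-g\|_{L^p(\bar\rho)}\ge c\theta^\sigma$.

Let $Q$ and $\widetilde Q$ be the images of a density $r$ under the two rescaled profiles, before $c_0\theta^sS$ is applied. The profiles agree outside $W$, so

$$\widetilde Q-Q=\theta\,(\widetilde\psi_\#-\psi_\#)\big(r(\tfrac12+\theta\xi)\,\mathbf 1_W\,d\xi\big).$$

Expand $r$ to degree $n-1$, with remainder $O(\theta^n\|r\|_{C^n(J)})$. By Lemma 4.3, the Taylor polynomial contributes only atoms at $0$ and $1$. Each profile pushes $\mathbf 1_W\,d\xi$ to a measure comparable to $\delta_0+\delta_1+\mathrm{Leb}$, where $\mathrm{Leb}$ is Lebesgue measure on $(0,1)$. Hence

$$|\widetilde Q-Q|\le C\|r\|_{C^n(J)}\,\theta^n\,(\delta_0+\delta_1+\theta\,\mathrm{Leb}),$$

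$$Q\ge c\,(\inf_Jr)\big(\zeta\,(\delta_0+\delta_1)+\theta\,\mathrm{Leb}\big),$$

with $\zeta=\theta$. If $n$ is odd, we may instead take $\zeta=1$, because the rescaled profile equals $0$ on the left third of $J$ and $1$ on the right third.

The squared Hellinger distance is bounded by the $\chi^2$ divergence. Therefore

$$H^2(f_\#r,g_\#r)\le\chi^2(\widetilde Q,Q)\le C\,\Gamma(r)\Big(\frac{\theta^{2n}}{\zeta}+\theta^{2n+1}\Big)\le C\theta^\kappa\,\Gamma(r).$$

Taking $\theta=cM^{-1/\kappa}$ in (4.2) gives $\mathcal R_M\ge cM^{-\sigma/\kappa}$.

*Step 3: the parametric bound.* Let $\varphi$ rise linearly from $0$ to $1$ across the middle third of $J$ and be constant on each side. For small $\theta>0$, take $f=c_0S\circ\varphi$ and $g=f(\cdot-\theta)$. These monotone functions belong to $\mathcal F_{k,s}$ when $c_0$ is small, and

$$\|f-g\|_{L^p(\bar\rho)}\ge c\int_J|f-g|=c\,c_0\theta.$$

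The images of $r$ under $\varphi$ and $\varphi(\cdot-\theta)$ differ by at most $C\theta\|r\|_{C^1(J)}(\delta_0+\delta_1+\mathrm{Leb})$. The first image is at least $c(\inf_Jr)(\delta_0+\delta_1+\mathrm{Leb})$. So (4.1) holds with $\omega=C\theta^2$, and $\theta=cM^{-1/2}$ gives $\mathcal R_M\ge cM^{-1/2}$. $\blacksquare$

**Remark 4.4 (Smoothness alone).** For $s\ge1$, the ball $\{\|f\|_{C^s}\le R\}$ contains $\mathcal F_{k,s}$ for every $k$. Its minimax risk is therefore at least $c_\alpha M^{-\alpha}$ for every $\alpha>0$. In particular, no estimator attains $M^{-s/(2s+1)}$ uniformly over this ball, for any state model satisfying Assumption 2.1.

**Remark 4.5 (The role of parity).** Rearranging $n$ crossing points within distance $\theta$ can change an exceedance probability by as little as $\theta^n$. If $n$ is odd, the level set contains one half-line and misses the other, so the sampling error is $M^{-1/2}$. If $n$ is even, the level set or its complement has probability $O(\theta)$, so the sampling error is only $(\theta/M)^{1/2}$. This accounts for the two values $\kappa=2n$ and $\kappa=2n-1$.

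**Remark 4.6 (Unpaired snapshots).** The upper bound never uses the joint law at different times. The same rates therefore hold if the $L$ samples come from independent populations, since the lower bound then follows by applying (4.1) to each $\rho_l$.

## 5 Examples

### 5.1 State models that resolve folds

Suppose that the state model has a stationary law $\pi$ and that its generator $\mathcal L$ has compact resolvent in $L^2(\pi)$. By Sturm–Liouville theory, the eigenvalues $-\lambda_i$ are simple. Let $e_i$ be the orthonormal eigenfunctions.

**Theorem 5.1.** *In this setting, suppose that for every $t>0$ the law of $X_t$ has a density $\varrho_t\in L^2(\pi)$ with respect to $\pi$, and that $\mathbb E e_i(X_t)\ne0$ for all $i$.*

*(a) For every $\Delta>0$, the times $t_l=l\Delta$ resolve $k$ folds once $L$ is large enough.*

*(b) If $L\ge4k+5$, Lebesgue almost every choice of times resolves $k$ folds.*

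**Proof.** For $x\in\mathbb R^{2n}$ and a unit vector $\alpha\in\mathbb R^{2n+1}$, define

$$\ell(\varrho)=\alpha_0\int\varrho\,d\pi+\sum_{j=1}^{2n}\alpha_jV[x_1,\dots,x_j],\qquad V(z)=\int_{-\infty}^z\varrho\,d\pi.$$

Set $\Phi(x,\alpha,t)=\ell(\varrho_t)$, a smooth function. The times fail to resolve $k$ folds exactly when some $(x,\alpha)$ with $x\in I^{2n}$ satisfies $\Phi(x,\alpha,t_l)=0$ for all $l$.

By interior elliptic regularity, $\ell$ is continuous on the Hilbert space $\mathrm{Dom}(\mathcal L^n)$, of which the $e_i$ form an orthogonal basis. It is not zero: a suitable $\varrho\in C_c^\infty$ makes $V$ equal to any given polynomial near the nodes and gives $\int\varrho\,d\pi$ any prescribed value.

We have $\varrho_t=\sum_i\mu_ie^{-\lambda_it}e_i$ with all $\mu_i\ne0$. Consequently,

$$\Phi(x,\alpha,t)=\sum_i\mu_i\,\ell(e_i)\,e^{-\lambda_it}$$

is a nonzero Dirichlet series, absolutely convergent for $t>0$. It is analytic in $t$. It is also nonzero for large $t$, since its first nonzero term dominates.

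For (a), consider the sets of $(x,\alpha)$ with $x\in I^{2n}$ and $\Phi(x,\alpha,l\Delta)=0$ for all $l\le L$. They are compact, decrease with $L$, and have empty intersection. So they are eventually empty.

For (b), we count dimensions, in the spirit of Sontag [14]. At each zero of $\Phi$ there is a $j\ge0$ with $\partial_t^j\Phi=0\ne\partial_t^{j+1}\Phi$. By the implicit function theorem, the zero set is covered by countably many smooth graphs $t=\tau_i(x,\alpha)$. Every failing choice of times thus lies in the image of one of the countably many maps $(\tau_{i_1},\dots,\tau_{i_L})$. Their domains have dimension $4n=4k+4<L$, so their images are null sets. $\blacksquare$

**Example 5.2 (Ornstein–Uhlenbeck and double-well models).** Let $b=1$ and $a(x)=-x$ or $a(x)=x-x^3$, as in [1]. Both generators have compact resolvent. If $X_0=x_0$, then $\varrho_t\in L^2(\pi)$ by reversibility and the Chapman–Kolmogorov equation, and $\mu_i=e_i(x_0)$. Each $e_i$ has isolated zeros. So Theorem 5.1 applies for all but countably many $x_0$.

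**Example 5.3 (Brownian motion).** Let $X_t=x_0+B_t$ with $x_0\notin I$. Define $\Phi$ as above from the distribution function of $X_t$, for nodes near $I$. Then $\Phi$ is an entire function of $t^{-1/2}$. Its odd Taylor coefficients are nonzero multiples of the values of $\sum_{j\ge1}\alpha_jV[x_1,\dots,x_j]$ at $V(z)=(z-x_0)^{2i+1}$.

Odd polynomials in $z-x_0$ interpolate arbitrary Hermite data on one side of $x_0$. Hence $\Phi\equiv0$ would force $\alpha_j=0$ for $j\ge1$, and then $\alpha_0=0$. So $\Phi$ is again analytic and nonzero for large $t$, and both conclusions of Theorem 5.1 hold.

### 5.2 The exponents in $L^2$

The table lists the exponent of $1/M$ in Theorem 4.1 for $p=2$. An asterisk marks a logarithmic gap between the bounds.

| | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|---|
| $s=0$ | 1/4 | 1/6 | 1/12 | 1/14 | 1/20 |
| $s=1$ | 1/2 | 1/2\* | 1/4 | 3/14 | 3/20 |
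| $s=2$ | 1/2 | 1/2 | 5/12 | 5/14 | 1/4 |
| $s=3$ | 1/2 | 1/2 | 1/2 | 1/2\* | 7/20 |

For instance, the discontinuous arch function of [1] belongs to $\mathcal F_{1,0}$ when $R\ge1$, and this class has rate $M^{-1/6}$. These are worst-case rates, and a fixed function may be learned faster.

### 5.3 Limitations

**Stationarity and symmetry.** Both obstructions described in [1] violate Definition 3.1. For a stationary state, every $U(x)$ is a multiple of $\mathbf 1$. For a state that is symmetric about a point $x_0\in I$, we have $U(x_0)=\frac12\mathbf 1$. The lower bound still holds in these cases, but we prove no upper bound.

**The setting.** The upper bound requires noiseless observations and a function that is constant on each side of the window. We do not treat $0<s<1$, or a number of observation times that grows with $M$.

**The estimator.** It uses the values of $k$, $s$ and $R$, and it solves a nonconvex problem. We make no claim about its computational cost.

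## 6 Discussion and conclusion

The statistical cost of non-invertibility is governed by the number of folds. The hardest functions have all their folds within a distance of order $M^{-1/\kappa}$, where the crossing points can be rearranged without a detectable change in the data. Smoothness limits the height of such a cluster. With roughly one derivative per fold, the cluster no longer dominates the error and the parametric rate is restored.

Three questions remain: (i) the exact logarithmic factor, if any, at $\sigma=\kappa/2$; (ii) an efficient estimator that adapts to $k$ and $s$; and (iii) whether joint laws at several times yield the same exponents for stationary state models without symmetry.

## Appendix A. Proof of Lemma 4.2

Let $m=b^{-2}\exp(\int2a/b^2)$ be the speed density. The transition density has the form $K_t(x,z)m(z)$, where $K_t$ is symmetric, smooth and positive, and solves $\partial_tK=\mathcal LK$ in each variable [11]. We use the parabolic Harnack inequality, interior derivative estimates [10], and the following result.

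**Gradient estimate** (Souplet and Zhang [15, Theorem 1.1]). *On a Riemannian manifold of dimension at least two with $\mathrm{Ric}\ge-k_0$, $k_0\ge0$, let $0<u\le\Lambda$ solve the heat equation in $B(z,R_0)\times[t-T_0,t]$. Then, in $B(z,R_0/2)\times[t-T_0/2,t]$,*

$$\frac{|\nabla u|}{u}\le C\big(R_0^{-1}+T_0^{-1/2}+k_0^{1/2}\big)\Big(1+\log\frac\Lambda u\Big),$$

*where $C$ depends only on the dimension.*

*Step 1: positive solutions.* Fix $\tau>0$. We show that, if $J$ is short enough, every positive solution of $\partial_tu=\mathcal Lu$ on $(0,\infty)\times\mathbb R$ satisfies

$$\Gamma(u(\tau,\cdot))\le C\,u(2\tau,\tfrac12), \tag{A.1}$$

where $J$ and $C$ do not depend on $u$.

Let $\Lambda$ be the supremum of $u$ on $[\tau/2,\tau]\times I$. The Harnack inequality gives $\Lambda\le Cu(2\tau,\frac12)$. Interior estimates give $\|u(\tau,\cdot)\|_{C^{4n}(J)}\le C\Lambda$ for $J\subset[\frac14,\frac34]$.

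Equip $I\times\mathbb S^1$ with the metric $b^{-2}dx^2+(bm)^2d\vartheta^2$, and extend it to a complete metric of bounded curvature on $\mathbb R\times\mathbb S^1$. Over $I$, its Laplacian acts on functions of $x$ as $2\mathcal L$. After rescaling time by a factor of two, the gradient estimate shows that

$$w=1+\log\frac{\Lambda}{u(\tau,\cdot)}$$

satisfies $|w'|\le Cw$ in a fixed neighborhood of $\frac12$.

For a short enough $J$, it follows that $\sup_Jw\le\frac32\inf_Jw$. At time $\tau$, this means

$$\sup_Ju\le e^{1/3}\Lambda^{1/3}\big(\inf_Ju\big)^{2/3}.$$

Interpolation on $J$ now gives

$$\|u\|_{C^n(J)}\le C\big(\sup_Ju\big)^{3/4}\|u\|^{1/4}_{C^{4n}(J)}\le C\big(\Lambda\inf_Ju\big)^{1/2},$$

which proves (A.1). Shrinking $J$ can only decrease $\Gamma$, so a single $J$ serves for all the time steps $t_l-t_{l-1}$.

*Step 2: conditional densities.* Let $l<L$, and put $\tau=t_l-t_{l-1}$ and $\tau'=t_{l+1}-t_l$. By the Markov property, when $X_{t_{l-1}}=x'$ and $X_{t_{l+1}}=x''$,

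$$r_l(x)=\frac{K_\tau(x',x)\,K_{\tau'}(x,x'')\,m(x)}{K_{\tau+\tau'}(x',x'')}.$$

The functional $\Gamma$ is homogeneous of degree one, and $\Gamma(r\widetilde r)\le C\,\Gamma(r)\Gamma(\widetilde r)$ by the Leibniz rule. So (A.1) gives

$$\Gamma(r_l)\le C\,\frac{K_{2\tau}(x',\frac12)\,K_{2\tau'}(\frac12,x'')}{K_{\tau+\tau'}(x',x'')}.$$

Integrating in $x''$ against its conditional density $K_{\tau+\tau'}(x',x'')m(x'')$ leaves $CK_{2\tau}(x',\frac12)$. For $l=L$ we have $r_L=K_\tau(x',\cdot)\,m$, and (A.1) gives this bound directly. Finally, the Harnack inequality yields

$$K_{2\tau}(x',\tfrac12)\le C\int_IK_{3\tau}(x',x)\,m(x)\,dx\le C,$$

uniformly in $x'$. Hence $\mathbb E\,\Gamma(r_l)\le C$. $\blacksquare$
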